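# Program Length Versus Sample Complexity for Universal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A computable algorithm can learn every computable classifier if it may decide when to stop sampling. Soloveichik showed that some classifier then forces it to draw arbitrarily many samples, and that classifier contains a copy of the learner. We ask how long the learner's own program must be for $m$ samples to suffice, under every distribution, on all classifiers with $k$-bit programs.

We determine this length up to a constant factor, for every $m$ above a constant multiple of $k$. It is
$$\Theta\big(k+r\log(1+2^{k+1}/r)\big),$$
where $r$ counts the non-total programs of length at most $k$ that halt on the first $m$ inputs. In particular, with $B$ the busy beaver function for machines with a halting oracle, a budget of $B(\alpha k)$ samples, $0<\alpha<1$, requires a learner of length $\Theta(k2^{(1-\alpha)k})$. We also construct, for each length, one learner that is nearly optimal for all $k$ at once. The same formula fills in the range between the two cases of Shen's theorem on computable majorants.

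## 1 Introduction

Imagine that we must write a learning program before we know what it will be used on. We expect the correct classifier to have a description of at most $k$ bits, and in that case we want a guarantee on the number of samples. Our expectation may be wrong, so the program must also stop with an accurate hypothesis for any other computable classifier.

Either demand alone is cheap. If we trust the bound $k$, we can draw $O(k)$ samples and run all programs of length at most $k$ in parallel until one fits. This learner takes $O(\log k)$ bits to write down, but it may hang when the target is more complicated. If we drop the sample guarantee, the fixed universal learner of Soloveichik [13] handles every computable target.

The same paper shows that the two demands conflict. A concept can simulate a universal learner and choose labels that keep it sampling. This attack needs a concept about as long as the learner, so a longer learner might escape it. We ask how long it has to be, and what further length buys.

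The answer depends on the *impostors*: short programs that halt on a long initial segment of inputs but are not total. Suppose $r$ impostors survive the first $m$ inputs. We show that, beyond $\Theta(k)$ bits, a learner using $m$ samples needs about as many bits as it takes to name $r$ programs out of $2^{k+1}$. This has the following consequences.

| Samples allowed on $k$-bit concepts | Length of the shortest universal learner |
|---|---|
| any computable function of $k$ above a fixed multiple of $k$, or even the ordinary busy beaver function | $\Theta(2^k)$ |
| $B(\alpha k)$, for rational $0<\alpha<1$ | $\Theta(k\,2^{(1-\alpha)k})$ |
| $B(k+O(1))$, or any larger finite number | $k\pm O(1)$ |

Soloveichik closes by asking for a measure of sample complexity by which universal learners can be compared. The worst-case number of samples on $k$-bit concepts, viewed as a function of $k$, is such a measure. We show that at each program length one learner nearly minimizes this whole function.

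## 2 Relation to Previous Work

Learners that choose their own sample size were studied by Linial, Mansour and Rivest [9], and concept-dependent bounds by Benedek and Itai [3]. Our model, and the idea of searching for a labeling that delays the learner, come from [13]. Ryabko [11] showed that for a fixed computable learner the sample requirement outgrows every computable function of the concept's length. Later work on computable PAC learning [1, 14, 6] characterizes the classes that have a computable learner. Nakkiran [10] gives a learner that competes with time-bounded algorithms on each fixed distribution. We instead treat the learner's length as a resource.

Two results are closest to ours. Legg [8] proved that the shortest total predictor that is eventually correct on all sequences of complexity at most $k$ has length between $k-O(1)$ and $k+O(\log k)$. His predictor stores the number of programs that produce infinite sequences, and he leaves the speed of learning as a further question. Shen [12], answering a question of Milovanov, considered total computable functions that exceed all total computable functions of complexity at most $k$. The least complexity of such a function is $2^{k+O(1)}$ if it must exceed them everywhere, and $k+O(1)$ if it must do so eventually.

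The two extreme lengths in our table are learning counterparts of those results. Our contribution is the tight trade-off between the extremes, uniformly in $k$ and $m$, together with the simultaneously near-optimal learner. Corollary 11 gives the trade-off in Shen's and Legg's settings as well.

Several tools are borrowed. Lemma 4 combines Legg's counting device with graph coloring, as used in coding with side information [15]. Lemma 10 uses the method of conditional expectations [7]. Lemma 12 relativizes the known connection between late-halting programs and busy beaver numbers [4]. The weights in Theorem 14 are in the style of Chaitin's $\Omega$ [5]. Natural busy beaver functions can differ by logarithmic shifts of the argument [2], which is one reason we state the exact result in terms of impostors.

## 3 Definitions

We identify the sample space $\{0,1\}^*$ with $\mathbb N$ in length-lexicographic order. Logarithms are binary.

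Programs are binary strings run on a fixed universal machine with the usual prefix property: for every partial recursive $V$ there is a string $\pi$ such that, for all $w$, the program $\pi w$ computes $V(w,\cdot)$. We write $\mathrm{time}_p(x)$ for the running time of $p$ on $x$, which may be infinite. The Kolmogorov complexity $C(y\mid n)$ is the length of a shortest program that outputs $y$ on input $n$. For an integer $i\ge0$, let $\bar i$ be a self-delimiting code for $i$ of length $O(\log(i+2))$.

When a program is used as a classifier, its output is read modulo 2. A *concept* is a total program. A *hypothesis* is any program, and failure to halt counts as an error.

**Definition 1 ([13]).** A *learning algorithm* $A$ receives rational $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$ and requests labeled samples one at a time. For every concept $c$ and distribution $D$, when the samples are drawn independently from $D$ and labeled by $c$:

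- $A$ always halts and outputs a hypothesis $h$;
- with probability at least $1-\delta$, we have $\Pr_{x\sim D}[h(x)\ne c(x)]<\varepsilon$.

Formally, $A$ is a program mapping $\delta$, $\varepsilon$ and the samples so far to its next action. Its length is $|A|$.

Fix rational $\delta$, $\varepsilon$ and $\rho\in[0,1-\delta)$. Constants may depend on these and on the machine. Let $m_A(k)$ be the least $m$ such that, for every concept of length at most $k$ and every $D$, the probability that $A$ requests more than $m$ samples is at most $\rho$. If there is no such $m$, let $m_A(k)=\infty$. We study
$$L(k,m)=\min\{|A|: m_A(k)\le m\},\qquad L(k,\infty)=\min\{|A|:m_A(k)<\infty\}.$$
Our upper bounds on samples hold with certainty, and our lower bounds hold for every allowed $\rho$.

The *failure point* of a non-total program is the least input on which it does not halt. Let $r(k,m)$ be the number of non-total programs of length at most $k$ with failure point at least $m$. Thus $r(k,m)<2^{k+1}$. Put
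$$\lambda_k(d)=d\log\Big(1+\frac{2^{k+1}}d\Big),\qquad \lambda_k(0)=0,\qquad \Lambda(k,m)=k+\lambda_k\big(r(k,m)\big).$$
The function $\lambda_k$ is increasing and concave, hence subadditive. It satisfies $\lambda_{k+b}\le 2^b\lambda_k$, and $d\le\lambda_k(d)\le(k+2)d$ for $1\le d\le2^{k+1}$. The quantity $\Lambda(k,m)$ is nondecreasing in $k$ and nonincreasing in $m$.

A total recursive function $F$ is a *$(k,m)$-clock* if $\mathrm{time}_p(x)\le F(x)$ for every total $p$ with $|p|\le k$ and every $x\ge m$.

"Oracle" always means the halting oracle. Fix a universal oracle machine with the prefix property. Let $B(j)$ be the largest number output by an input-free oracle program of length at most $j$, or $0$ if there is none.

## 4 Results

We begin with the construction of short learners.

**Theorem 2.** *There is a constant $\gamma$ such that $L(k,m)=O(\Lambda(k,m))$ for all $k\ge1$ and $m\ge\gamma k$. Also, $L(k,\infty)\le k+O(1)$.*

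A restriction of the form $m=\Omega(k)$ is needed on statistical grounds, since the concepts of length at most $k$ shatter $k-O(1)$ points.

The first step turns a clock into a learner. The learner is not told where the clock starts to be correct.

**Lemma 3.** *Let $\mu(s)=\lceil((3s+2)\ln2+\ln(1/\delta))/\varepsilon\rceil$. For every program $f$ computing a total function $F$, there is a learning algorithm $A$ with $|A|\le|f|+O(1)$ and the following property. Whenever $F$ is a $(k,m)$-clock, $A$ requests at most $\mu(\max(k,m))$ samples on every concept of length at most $k$.*

**Proof.** For a program $p$ and a binary string $\sigma$, define a total hypothesis $h_{p,\sigma}$ as follows. On $x<|\sigma|$ it returns bit $x$ of $\sigma$. On other $x$ it returns $p(x)$ if $\mathrm{time}_p(x)\le F(x)$, and $0$ otherwise.

Let $q_0,q_1,\dots$ list all programs. At stage $s=0,1,\dots$, the learner extends its sample to $\mu(s)$ points. It outputs the first hypothesis it finds of either of these kinds:

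1. an $h_{p,\sigma}$ with $|p|\le s$ and $|\sigma|=s$ that fits all $\mu(s)$ points;
2. a $q_i$ with $i\le s$ that gives the correct label within $s$ steps on each of the first $\mu(i)$ points.

Each stage is finite. The target is some $q_i$ and eventually passes the second test, so the learner always halts.

The hypotheses tested on the first $\mu(s)$ points form a fixed set of size at most $(2^{s+1}-1)2^s+1\le2^{2s+1}$. One with error at least $\varepsilon$ passes with probability at most $\exp(-\varepsilon\mu(s))\le2^{-3s-2}\delta$. The probability of a bad output is therefore at most $\sum_{s\ge0}2^{-s-1}\delta=\delta$.

Finally, let $F$ be a $(k,m)$-clock, let the target $p$ have length at most $k$, and put $s=\max(k,m)$. If $\sigma$ lists the first $s$ labels of $p$, then $h_{p,\sigma}$ agrees with $p$ everywhere. The learner stops by stage $s$. ∎

Fix an integer $\gamma$ with $\mu(s)\le\gamma s$ for all $s\ge1$.

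A clock could wait for all the total programs if it had a list of them. When few impostors remain, a short checksum of that list is enough.

**Lemma 4.** *For $k\ge1$ and integers $0\le d\le2^{k+1}$, there is a total recursive $F_{k,d}$ that is a $(k,m)$-clock for every $m$ with $r(k,m)\le d$. It has a program of length $O(k+\lambda_k(d))$, and of length $k+O(1)$ when $d=0$.*

**Proof.** Put $M=2^{k+1}$. Let $T$ be the set of total programs of length at most $k$, and let $t=|T|$. Form a graph on the $t$-element sets of programs of length at most $k$, joining distinct $S,S'$ when $|S\setminus S'|\le d$. Every degree is less than
$$\Delta=\Big(\sum_{i\le d}\binom Mi\Big)^2.$$
Greedy coloring in lexicographic order is computable from $k,t,d$ and uses at most $\Delta$ colors. For $d\ge1$ we have $\log\Delta\le2d\log(3M/d)\le4\lambda_k(d)$.

The program stores $k$, $t$, $d$ and the color of $T$. On input $x$, it returns the least $u$ for which some set $S$ of that color satisfies
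$$\mathrm{time}_p(y)\le u\quad\text{for all }p\in S\text{ and }y\le x.$$
Such a $u$ exists, because $T$ qualifies for large $u$.

Suppose $x\ge m$ and $r(k,m)\le d$. Each member of $S\setminus T$ has failure point greater than $x$, so $|S\setminus T|\le d$. Since $S$ and $T$ have the same color, $S=T$. Thus $u$ bounds all the required running times.

When $d=0$ there is only one color. It then suffices to store $t$ in exactly $k+1$ bits, which also specifies $k$. ∎

We next check that $\Lambda$ is insensitive to small changes in its arguments. For this we need a way to produce impostors.

**Lemma 5.** *Let $\psi$ be a partial function from strings to $\mathbb N$ that is computable with the oracle. There is a string $\pi$ such that, for every $w$:*

- *if $\psi(w)$ is undefined, then $\pi w$ is total;*
- *otherwise $\pi w$ halts on all $x<\psi(w)$ and diverges on all sufficiently large $x$.*

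**Proof.** On input $x$, simulate the computation of $\psi(w)$ for $x$ steps. Answer an oracle query with "halts" exactly when the queried computation halts within $x$ steps. If the simulation does not produce an output that is at most $x$, halt. Otherwise wait until some computation that received the answer "does not halt" halts, and then halt.

Divergence on $x$ implies that all the answers were correct, so $\psi(w)$ is defined and at most $x$. Conversely, if $\psi(w)$ is defined, then for large $x$ the simulation is complete and correct, and the wait never ends. ∎

For a given $k$, put $R=r(k,0)$. List the failure points of the non-total programs of length at most $k$, with multiplicity, as
$$n_1\le n_2\le\dots\le n_R .$$
With the oracle we can compute $n_t$ from $k$ and $t$, by examining the inputs $0,1,2,\dots$ in turn. This computation diverges when $t>R$. For $1\le t\le R$,
$$n_t\ge m\iff t>R-r(k,m).\tag{1}$$

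**Lemma 6.** *For fixed integers $b\ge0$ and $g\ge1$, we have $\Lambda(k,m)=O\big(\Lambda(k-b,\,g(m+1))\big)$ for all $k>b$ and all $m$. In particular, $\Lambda(k,m)=O(\Lambda(k-b,m))$.*

**Proof.** Define $\psi(\bar e v)=g\cdot(n_{i2^e}+1)$. Here the list of failure points is the one for $k=|v|+e-1$, and $i\in\{1,\dots,2^{|v|}\}$ is the rank of $v$ among strings of its length. The programs given by Lemma 5 have length $k-e+O(\log(e+2))$. Fix $e$ large enough that this is at most $k-b$.

Let $r=r(k,m)$ and $r'=r(k-b,g(m+1))$. The interval $(R-r,R]$ contains at least $\lfloor r/2^e\rfloor$ multiples of $2^e$. By (1), each gives a different program counted by $r'$. Hence $r\le2^e(r'+1)$. This inequality is trivially true when $k+1<e$. It follows that
$$\lambda_k(r)\le2^e\big(\lambda_k(r')+\lambda_k(1)\big)\le2^e\big(2^b\lambda_{k-b}(r')+k+2\big).$$
Since $k=O(k-b)$, the claim follows. ∎

**Proof of Theorem 2.** Put $m'=\lfloor m/\gamma\rfloor\ge k$ and $d=r(k,m')$. Apply Lemma 3 to $F_{k,d}$. The learner requests at most $\gamma m'\le m$ samples on concepts of length at most $k$. Its length is $O(\Lambda(k,m'))$, which is $O(\Lambda(k,m))$ by Lemma 6 because $\gamma(m'+1)>m$.

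For the second claim use $F_{k,0}$, which is a $(k,m)$-clock for all large $m$. ∎

We now show that no learner can be shorter by more than a constant factor.

**Theorem 7.** *For all sufficiently large $k$ and all $m$, we have $L(k,m)=\Omega(\Lambda(k,m))$. Also, $L(k,\infty)\ge k-O(1)$. Consequently,*
$$L(k,m)=\Theta(\Lambda(k,m))\qquad\text{uniformly in large }k\text{ and }m\ge\gamma k.$$

The proof has two parts. First, a learner together with any valid sample bound $n$ yields a clock. Second, there is an $n\ge m$ that is of little help in describing any clock.

Call a labeling of a finite set $I$ an *$n$-trap* for $A$ if $A$, given uniform samples from $I$ with these labels, requests more than $n$ samples with probability greater than $\rho$. The next lemma is a form of the no-free-lunch argument used in [13].

**Lemma 8.** *There is a computable function $z$ such that every learning algorithm has an $n$-trap on every set of $z(n)$ points.*

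**Proof.** Let $z=z(n)$ be the least integer greater than $n$ such that
$$\Pr[\mathrm{Bin}(z-n,1/2)<\varepsilon z]<1-\delta-\rho.$$
It exists because $\varepsilon<1/2$.

Every labeling of a $z$-element set $I$ extends to a concept. If none is an $n$-trap, then under a uniformly random labeling, $A$ stops within $n$ samples and has error below $\varepsilon$ with probability at least $1-\delta-\rho$.

Now condition on the first $n$ samples and their labels, whether or not $A$ requests them all. This determines whether $A$ stops by then, and its hypothesis if it does. At least $z-n$ points still have independent fair labels. The hypothesis errs on each of these independently with probability at least $1/2$. This contradicts the choice of $z$. ∎

**Lemma 9.** *There is a constant $b$ with the following property. If $k\ge b$ and $m_A(k)\le n<\infty$, then some program $f$ for a $(k-b,0)$-clock satisfies $C(f\mid n)\le|A|+O(1)$. Moreover, $|A|\ge k-O(1)$.*

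**Proof.** Partition $\mathbb N$ computably into intervals $I(a,n,x)$ of size $z(n)$, one for each string $a$ and each $n,x\in\mathbb N$.

Let $\mathrm{Search}(a,n,x)$ look for the first $n$-trap for $a$ on $I(a,n,x)$. For each labeling, it simulates $a$ on all $z(n)^n$ sample sequences until $a$ stops or requests sample $n+1$. For arbitrary $a$ this may diverge. For a learning algorithm every such simulation ends, and the search succeeds by Lemma 8. Let $G_{a,n}(x)$ be the number of steps the search takes. Then $G_{A,n}$ is total, and a program for it is computable from $A$ and $n$.

Given a total program $p$, define a concept $c_p$. To label $I(a,n,x)$, it computes $\mathrm{time}_p(x)$ and runs $\mathrm{Search}(a,n,x)$ for that many steps. It uses the labeling found, or all zeros if the search is unfinished. This concept is total. It has length at most $|p|+b$ for a constant $b$, since it reads $a$ and $n$ from its input.

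Suppose $|p|\le k-b$ and $G_{A,n}(x)\le\mathrm{time}_p(x)$ for some $x$. Then $c_p$ places an $n$-trap for $A$ on $I(A,n,x)$, contradicting $m_A(k)\le n$. So $G_{A,n}$ is a $(k-b,0)$-clock.

For the last claim we use the diagonal concept of [13]. For all $n'$ and $x$ it labels $I(A,n',x)$ by $\mathrm{Search}(A,n',x)$, and it is zero elsewhere. It has length $|A|+O(1)$ and violates every sample bound, so its length exceeds $k$. ∎

The next lemma is the main step. We hide information in the choice of which programs are non-total. One choice is made for each failure point. We arrange that, for every $t$, the choices from the $t$-th onward are nearly incompressible given $n_t$. A single construction must serve all $m$, because the programs involved have no room to store $m$.

**Lemma 10.** *There is a constant $b'$ such that, for all $k\ge1$ and all $m$, there is an $n\ge m$ with the following property. Every program $f$ for a $(k+b',n)$-clock satisfies*
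$$C(f\mid n)\ge\lambda_k(r(k,m))-O(k).$$

**Proof.** Let $r=r(k,m)$. If $r=0$ there is nothing to prove. Put $M=2^{k+1}$, $N=2M$ and $W=\{0,1\}^{k+2}$, so that $|W|=N$ and $R<M$.

Using the oracle, we choose distinct $w_1,\dots,w_R\in W$. The string $w_t$ is chosen as soon as $n_t$ has been found. The procedure depends only on $k$ and never needs to know $R$.

For $1\le t\le R$ and $t\le s\le M$, call an $s$-element set $E\subseteq W$ *$(t,s)$-simple* if
$$C(E\mid n_t)<\log\binom{N-t+1}{s-t+1}-2\log N .$$
Once $n_t$ is known, this is decidable with the oracle. By counting programs, the number of $(t,s)$-simple sets is at most $\frac2{N^2}\binom{N-t+1}{s-t+1}$.

Given $w_1,\dots,w_t$, extend them uniformly at random to a sequence of $M$ distinct elements of $W$. Let $\Phi_t$ be the expected number of pairs $(i,s)$, with $1\le i\le t$ and $i\le s\le M$, for which the first $s$ terms form an $(i,s)$-simple set. Thus $\Phi_0=0$. At step $t$ we choose the first $w_t$ that minimizes $\Phi_t$.

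Suppose $w_t$ were instead chosen uniformly among the unused strings. The pairs with $i<t$ would contribute $\Phi_{t-1}$ on average. For each $s\ge t$, the first $s$ terms would form a uniformly random one of the $\binom{N-t+1}{s-t+1}$ sets of size $s$ containing $w_1,\dots,w_{t-1}$. So each pair $(t,s)$ would contribute at most $2/N^2$. The minimizing choice therefore gives
$$\Phi_t\le\Phi_{t-1}+\frac{2M}{N^2},\qquad\text{and hence}\qquad \Phi_R\le\frac{2M^2}{N^2}=\frac12 .$$

Let $E=\{w_1,\dots,w_R\}$. If $E$ were $(t,R)$-simple for some $t\le R$, we would have $\Phi_R\ge1$. So it is not. Take $t=R-r+1$ and $n=n_t$. Then $n\ge m$ by (1), and $N-t+1\ge M+r$. Therefore
$$C(E\mid n)\ge\log\binom{M+r}{r}-2\log N\ge\lambda_k(r)-2(k+2).\tag{2}$$

Define $\psi(w)=0$ if $w$ is ever chosen by the procedure for $k=|w|-2$, and leave $\psi(w)$ undefined otherwise. Take $\pi$ from Lemma 5 and put $b'=|\pi|+2$. For $w\in W\setminus E$, the program $\pi w$ is total and has length $k+b'$. For $w\in E$, it diverges on all large inputs. If $f$ computes a $(k+b',n)$-clock $F$, it follows that
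$$E=\{w\in W:\ \mathrm{time}_{\pi w}(x)>F(x)\text{ for some }x\ge n\}.$$
Given $f$, $n$ and $k$, we can enumerate this set without the oracle. Given also $R$, we know when the enumeration is complete. Hence $C(E\mid n)\le C(f\mid n)+O(k)$, and the lemma follows from (2). ∎

**Proof of Theorem 7.** Suppose $m_A(k)\le m$. Lemma 9 gives $|A|\ge k-O(1)$. This proves the claim about $L(k,\infty)$, and shows that $k=O(|A|)$ for large $k$.

Put $k'=k-b-b'$, and let $n\ge m$ be given by Lemma 10 for $k'$ and $m$. Since $m_A(k)\le n$, Lemma 9 supplies a program $f$ for a $(k'+b',0)$-clock with $C(f\mid n)\le|A|+O(1)$. Thus
$$\lambda_{k'}(r(k',m))\le|A|+O(k)=O(|A|).$$
So $\Lambda(k',m)=O(|A|)$, and Lemma 6 gives $\Lambda(k,m)=O(|A|)$. ∎

The same lemmas apply to the problems of Shen and Legg.

**Corollary 11.** *For large $k$, the least program length is $\Theta(\Lambda(k,m))$ for each of the following.*

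1. *A total function that is at least $p(x)$ for every total $p$ with $|p|\le k$ and every $x\ge m$. Here $m\ge0$ is arbitrary.*
2. *A total next-bit predictor that makes at most $m$ mistakes on $c(0)c(1)\cdots$ for every concept $c$ with $|c|\le k$. Here $m$ is at least a suitable constant times $k$.*

**Proof.** (1) For the upper bound, return the largest output produced on $x$ within $F_{k,r(k,m)}(x)$ steps by a program of length at most $k$.

Conversely, let $f$ compute such a majorant. For total $p$, the function $\mathrm{time}_p$ has a program of length $|p|+O(1)$. So $f$ computes a $(k-O(1),n)$-clock for every $n\ge m$. Also $|f|\ge k-O(1)$, since the function does not majorize itself plus one. Now apply Lemmas 10 and 6 as in Theorem 7.

(2) Replace the learner of Lemma 3 by a predictor with phases $s=1,2,4,\dots$. In phase $s$ it follows the majority of those $h_{p,\sigma}$, with $|p|\le s$ and $|\sigma|=s$, that fit the past. It doubles $s$ when none remains. The predictor is total, and it makes at most $2s+2$ mistakes in phase $s$. With a $(k,m)$-clock and a target of length at most $k$, it never leaves a phase $s\ge\max(k,m)$. It thus makes $O(\max(k,m))$ mistakes, and the proof of Theorem 2 applies.

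For the lower bound, use intervals of size $n+1$ in Lemma 9. For every possible labeling of the points before the interval, let the search tabulate the continuation on which predictor $a$ errs $n+1$ times. The concepts are computed from left to right and use the entry for their own past. The rest of the proof of Theorem 7 is unchanged. ∎

To read off numerical values, we relate impostors to the function $B$.

**Lemma 12.**

1. *For integers $i,j\ge0$, we have $r\big(j+i+O(\log(i+2)),\,B(j)\big)\ge2^i$.*
2. *For $0\le i\le k$ there is an $m$ with $r(k,m)<2^i$ and $\gamma\max(k,m)\le B\big(k-i+O(\log(i+2))\big)$.*

**Proof.** (1) For $|y|=i$, let $\psi(\bar iyv)$ be the output of the oracle program $v$. Choose $v$ of length at most $j$ with output $B(j)$. If no program this short halts, choose a fixed halting $v$. Apply Lemma 5 to the $2^i$ choices of $y$.

(2) Let $q=\lfloor R/2^i\rfloor$, written in exactly $k+1-i$ bits. Put $m=n_{q2^i}+1$, or $m=0$ if $q=0$. Then $r(k,m)\le R-q2^i<2^i$. From the string $\bar iq$, an oracle program recovers $k$, computes $m$, and outputs $\gamma\max(k,m)$. ∎

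**Corollary 13.** *The following hold for large $k$, with constants that may depend on $g$, $\alpha$ and $K$.*

1. *If $g$ is total, computable with the oracle, and satisfies $g(k)\ge\gamma k$, then $L(k,g(k))=\Theta(2^k)$.*
2. *For rational $0<\alpha<1$, we have $L(k,B(\alpha k))=\Theta(k2^{(1-\alpha)k})$.*
3. *Some learner of length $k+O(1)$ has $m_A(k)\le B(k+O(1))$. For each constant $K$, every learner of length at most $Kk$ has $m_A(k)>B(k-O(1))$.*

**Proof.** (1) Lemma 5 with $\psi(w)=g(|w|)$ gives $r(k+O(1),g(k))\ge2^k$. By Lemma 6, $\Lambda(k,g(k))=\Omega(2^k)$. The bound $\Lambda(k,m)\le k+2^{k+1}$ holds for every $m$.

(2) Put $j=\lfloor\alpha k\rfloor$. We repeat the proof of Lemma 12 without paying for $\bar i$.

In its first part, take $i=k-j$ and pad $v$ reversibly to $j+1$ bits. The length of $yv$ then determines $k$ and $i$. So $r(k+O(1),B(j))\ge2^{k-j}$, and Lemma 6 gives $\Lambda(k,B(j))=\Omega(j2^{k-j})$.

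In its second part, take $i=k-j+e$, so that $q$ has $j+1-e$ bits. Replace $\bar i$ by $\bar e$ together with $O(1)$ bits that select $k$ among the solutions of $\lfloor\alpha k\rfloor=j$. For a large constant $e$, the oracle program has length at most $j$. Hence $B(j)\ge\gamma k$ and $r(k,B(j))<2^{k-j+e}$, which gives $\Lambda(k,B(j))=O(k2^{k-j})$.

(3) For the upper bound, apply Lemma 3 to $F_{k,0}$ and use Lemma 12(2) with $i=0$. For the lower bound, fix $i$. Lemma 12(1) gives $j=k-O(1)$ with $r(k,B(j))\ge2^i$. By Theorem 7, $L(k,B(j))=\Omega(2^i(k-i))$, with a constant independent of $i$. If $i$ is large enough, this exceeds $Kk$ for all large $k$. ∎

So far each learner has been built for one value of $k$. At the price of a logarithmic shift in the argument of $B$, one learner serves all values at once.

**Theorem 14.** *There is a constant $\beta$ such that the following hold for every $\ell\ge2$.*

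1. *Every learning algorithm $A$ with $|A|\le\ell$ has $m_A(k)=\infty$ for $k>\ell+\beta$, and*
$$m_A(k)\ge B(k-\log\ell-\beta\log k)\quad\text{for all }k\ge2.$$
2. *There is a single learning algorithm $A$ of length $O(\ell)$ such that*
$$m_A(k)\le\max\{\gamma k,\ B(k-\log\ell+\beta\log k)\}\quad\text{for all }2\le k\le\ell.$$

**Proof.** (1) The first claim is part of Lemma 9. For the second, put $j=\lfloor k-\log\ell-\beta\log k\rfloor$. We may assume $j\ge0$, so that $k\ge\beta$ and $\log\ell\le k$. Let $i=\lceil\log\ell\rceil+i_0$ for a large constant $i_0$. If $\beta$ is large enough, Lemma 12(1) gives $r(k,B(j))\ge2^i$. Theorem 7 then gives $L(k,B(j))=\Omega(2^i)$, which exceeds $\ell$ by the choice of $i_0$.

(2) We build several clocks of total length $O(\ell)$ and apply Lemma 3 to their pointwise maximum.

*Values of $k$ with $k^3\le\ell$.* For each such $k$ include $F_{k,2^i}$, where $i=\min\{k+1,\lfloor\log(\ell/k^3)\rfloor\}$. Its length is $O(k2^i)=O(\ell/k^2)$, and these lengths sum to $O(\ell)$. If $i=k+1$, it is a $(k,0)$-clock and $m_A(k)\le\gamma k$. Otherwise Lemma 12(2) gives $m_A(k)\le B(k-\log\ell+O(\log k))$.

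*Values of $k$ with $k\le\ell<k^3$.* Here $\log\ell<3\log k$, so it suffices to prove $m_A(k)\le B(k+O(\log k))$. One further clock handles all these values.

Give each program $p$ the weight $2^{-\kappa(|p|)}$, where $\kappa(n)=n+2\lceil\log(n+2)\rceil$. The weights sum to less than 1. Let $\tau$ be the weight of the total programs of length at most $\ell$. Define $G(x)$ as the least $u$ such that the programs of length at most $\ell$ that halt within $u$ steps on each of $0,\dots,x$ have weight at least $\tau$. Then $G$ is total. It is specified by $\ell$ and $\tau$, which take $O(\ell)$ bits.

Let $\theta\in(0,1)$ be the weight of all non-total programs, and let $\theta_k$ be the largest multiple of $2^{-\kappa(k)}$ strictly below $\theta$. Let $m$ be least such that the non-total programs whose length and failure point are both below $m$ have weight greater than $\theta_k$. With the oracle, $m$ is computable from $k$ and $\theta_k$. Therefore
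$$\gamma\max(k,m)\le B(k+O(\log k)).$$

The non-total programs with failure point at least $m$ weigh less than $\theta-\theta_k\le2^{-\kappa(k)}$. For $x\ge m$, they are the only non-total programs that can contribute to the weight found by $G(x)$. So the total programs of length at most $\ell$ that do not contribute also weigh less than $2^{-\kappa(k)}$. None of them can have length at most $k$. Thus $G$ is a $(k,m)$-clock, and Lemma 3 completes the proof. ∎

## 5 Conclusion

A computable universal learner can have a distribution-independent sample bound on every concept somewhat shorter than itself, and we have determined how its length governs that bound. A learner of length $O(\ell)$ can be statistically efficient on concepts of up to about $\log\ell$ bits. From there to about $\ell$ bits, its best possible bound is finite and equals $B(k-\log\ell\pm O(\log k))$. For concepts longer than the learner by more than a constant, no bound covers them all.

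Two questions remain. Our formula for $L(k,m)$ is tight up to a constant factor for each $k$, whereas the single learner of Theorem 14 loses $O(\log k)$ in the argument of $B$. We do not know how much of that loss is necessary. We have also held $\varepsilon$ and $\delta$ fixed. When they vary, they can themselves carry information about which programs halt, so a lower bound uniform in them would have to account for that information.

## References

[1] S. Agarwal, N. Ananthakrishnan, S. Ben-David, T. Lechner and R. Urner. On learnability with computable learners. *ALT*, 2020.

[2] M. Andreev. Busy beavers and Kolmogorov complexity. arXiv:1703.05170.

[3] G. Benedek and A. Itai. Nonuniform learnability. *J. Comput. System Sci.* 48, 1994.

[4] L. Bienvenu, D. Desfontaines and A. Shen. Generic algorithms for halting problem and optimal machines revisited. arXiv:1505.00731.

[5] G. Chaitin. A theory of program size formally identical to information theory. *J. ACM* 22, 1975.

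[6] V. Delle Rose, A. Kozachinskiy, C. Rojas and T. Steifer. Find a witness or shatter: the landscape of computable PAC learning. arXiv:2302.04731.

[7] P. Erdős and J. Selfridge. On a combinatorial game. *J. Combin. Theory Ser. A* 14, 1973.

[8] S. Legg. Is there an elegant universal theory of prediction? arXiv:cs/0606070.

[9] N. Linial, Y. Mansour and R. Rivest. Results on learnability and the Vapnik–Chervonenkis dimension. *Inform. and Comput.* 90, 1991.

[10] P. Nakkiran. Turing-universal learners with optimal scaling laws. arXiv:2111.05321.

[11] D. Ryabko. On sample complexity for computational pattern recognition. arXiv:cs/0502074.

[12] A. Shen. Complexity of majorants. arXiv:2004.02844.

[13] D. Soloveichik. Statistical learning of arbitrary computable classifiers. arXiv:0806.3537.

[14] T. Sterkenburg. On characterizations of learnability with computable learners. arXiv:2202.05041.

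[15] H. Witsenhausen. The zero-error side information problem and chromatic numbers. *IEEE Trans. Inform. Theory* 22, 1976.
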